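\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\St}{\mathfrak S}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{Lipschitz lower semicontinuity of the Entanglement of Formation in the fidelity deficit: a criterion and a sharp gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the bipartite states $\rho$, pure or mixed, at which the Entanglement of Formation satisfies $E_F(\rho)-E_F(\sigma)\leq C(1-F(\rho,\sigma))$ for all states $\sigma$ with some finite $C$.

Our first result holds in any dimension, for $0<E_F(\rho)<+\infty$. Such a bound exists if and only if, for some $\alpha>1$, every unit vector in the support of $\rho$ has R\'enyi entanglement entropy of order $\alpha$ at least $E_F(\rho)$. This forces $E_F(\rho)=\ln d$ for an integer $d$. The best constant is never less than the log-Sobolev constant $K_d$ of the complete graph, and it is determined within a factor of $3$ by $d$ and the admissible orders $\alpha$. It equals $K_d$ for every mixture of $d$-particle Slater determinants, with one particle separated from the rest.

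Our second result concerns finite-rank states with finite $E_F$. If the bound fails, then a small fidelity deficit $\eps$ suffices to lower $E_F$ by a constant multiple of $\eps^{2/3}\ln^{-1/3}(1/\eps)$. This rate, including the logarithm, is attained at a state of rank two.
\end{abstract}

\tableofcontents

\section{Introduction}

Holevo and Shirokov \cite{HS2} proved that the Entanglement of Formation (EoF) satisfies
\begin{equation}\label{lip}
E_F(\rho)-E_F(\sigma)\leq C\,\bigl(1-F(\rho,\sigma)\bigr)\qquad\forall\sigma\in\St(\HH_{AB})
\end{equation}
when $\rho$ is a pure state with $d\geq2$ equal positive Schmidt numbers. Here $F$ is the fidelity. The best constant in this case is the optimal log-Sobolev constant of the complete graph on $d$ vertices,
\begin{equation}\label{Kd}
K_2=2,\qquad K_d=\frac{d}{d-2}\ln(d-1)\quad(d>2).
\end{equation}

The fidelity deficit is quadratic in the Bures distance, so (\ref{lip}) says that the entanglement of $\rho$ is unusually stable. In this article we ask two questions. \emph{Which states, mixed ones included, have this stability? And how narrowly can a state miss it?} Write $C_\rho\in[0,+\infty]$ for the least constant in (\ref{lip}). If $E_F(\rho)<+\infty$, put
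\[
\omega_\rho(\eps)=\sup\bigl\{E_F(\rho)-E_F(\sigma)\;:\;1-F(\rho,\sigma)\leq\eps\bigr\}.
\]
Then $C_\rho<+\infty$ exactly when $\omega_\rho(\eps)=O(\eps)$ as $\eps\to0$.

The earlier instances of (\ref{lip}) known to us come from highly symmetric states. For $d>2$ the number $K_d$ is the slope of the linear part of the Terhal--Vollbrecht formula for isotropic states \cite{TV,FL}, and Fang \cite{Fang} has shown that this formula also gives their entanglement cost. At the antisymmetric Werner state, (\ref{lip}) can be deduced from \cite{VW} by twirling. The bound with the trace distance in place of $1-F$ is equivalent to the existence of a supporting affine functional \cite{HS1}, and it was characterized for two qubits by Song and Zong \cite{SZ}. That property is much weaker: in finite dimensions every full-rank state has it, whereas we will see that no entangled full-rank state satisfies (\ref{lip}).

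Section 3.1 answers the first question in all dimensions. If $0<E_F(\rho)<+\infty$, then $C_\rho$ is finite if and only if $E_F(\rho)$ is a lower bound, on the support of $\rho$, for a R\'enyi entanglement entropy of some order $\alpha>1$. This is in the spirit of Gross's equivalence between log-Sobolev inequalities and hypercontractivity \cite{Gross}. It implies that $E_F(\rho)=\ln d$ for an integer $d$ and that $C_\rho\geq K_d$. Thus the constant found in \cite{HS2} is the smallest possible one among all states with this amount of entanglement.

For finite-rank states the criterion can be stated without R\'enyi entropies (Section 3.2). The EoF of $\rho$ must be the minimal entanglement entropy on its support, and every minimizing vector must have a flat Schmidt spectrum.

Sections 3.3 and 3.4 answer the second question. For a finite-rank state with finite EoF, as $\eps\to0$,
\[
\text{either}\quad\omega_\rho(\eps)=O(\eps)\qquad\text{or}\qquad
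\omega_\rho(\eps)\geq c\left(\frac{\eps^2}{\ln(1/\eps)}\right)^{1/3}\ \text{ for some }c>0.
\]
The last rate is attained at a rank-two state on $\mathbb C^{19}\otimes\mathbb C^{19}$. We also show that neither this gap nor the simplified criterion extends to infinite rank.

\section{Preliminaries}

The spaces $\HH_A$ and $\HH_B$ are separable, of finite or infinite dimension, and $\St(\HH_{AB})$ is the set of states on $\HH_{AB}=\HH_A\otimes\HH_B$. The unit sphere of a subspace $\mathcal K$ is denoted by $\mathcal K^1$. For a state $\rho$, let $\HH_\rho$ be its support (the closure of its range), let $P_\rho$ be the projector onto $\HH_\rho$, and let $P_\rho^\perp=I-P_\rho$.

For probability distributions $p,q$ on $\mathbb N$ and $\alpha\in(1,+\infty)$ put
\[
H(p)=-\sum_ip_i\ln p_i,\quad H_\alpha(p)=\frac{1}{1-\alpha}\ln\sum_ip_i^\alpha,\quad
F(p,q)=\Bigl(\sum_i\sqrt{p_iq_i}\Bigr)^2 .
\]
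By Jensen's inequality $H_\alpha(p)\leq H(p)$, with equality only if $p$ is uniform on a finite set. The binary entropy is denoted by $h$.

For $\psi\in\HH^1_{AB}$ let $\lambda(\psi)$ be the sequence of its Schmidt numbers (the eigenvalues of its marginal) in non-increasing order. Put $E(\psi)=H(\lambda(\psi))$ and $E_\alpha(\psi)=H_\alpha(\lambda(\psi))$. We call $\psi$ \emph{$d$-flat} if $\lambda(\psi)=(1/d,\dots,1/d,0,\dots)$, and \emph{flat} if this holds for some $d$.

The EoF is the convex function
\begin{equation}\label{EF}
E_F(\rho)=\min\Bigl\{\int E(\psi)\,\mu(d\psi)\;:\;\int\pr\psi\,\mu(d\psi)=\rho\Bigr\},
\end{equation}
where $\mu$ runs over the Borel probability measures on $\HH^1_{AB}$. The minimum is attained \cite[Section 5]{Sh}, and a minimizer is called an \emph{optimal measure}. Every measure in (\ref{EF}) is concentrated on $\HH_\rho^1$.

We need three standard properties of the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Monotonicity under measurements and von Neumann's trace inequality give, respectively,
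\begin{equation}\label{F1}
F(\rho,\sigma)\leq\Tr P_\rho\sigma,\qquad |\langle\phi|\psi\rangle|^2\leq F(\lambda(\phi),\lambda(\psi)).
\end{equation}
If $\rho=\int\pr{u_x}\,m(dx)$ and $\sigma=\int\pr{v_x}\,m(dx)$, where the vectors need not be normalized, then Uhlmann's theorem gives
\begin{equation}\label{F2}
\sqrt{F(\rho,\sigma)}\geq\int|\langle u_x|v_x\rangle|\,m(dx).
\end{equation}
Any $\psi\in\HH^1_{AB}$ satisfies $P_\rho\psi=\|P_\rho\psi\|\phi$ for some $\phi\in\HH^1_\rho$. For this $\phi$, (\ref{F1}) shows that
\begin{equation}\label{F3}
1-F(\lambda(\phi),\lambda(\psi))\leq\|P_\rho^\perp\psi\|^2 .
\end{equation}

We will twice split off a pure component of a state. Let $\phi=\rho w$ be a vector in the range of $\rho$. For small $t>0$ choose $\gamma=t/2+O(t^2)$ with $2\gamma-\gamma^2\langle w|\rho|w\rangle=t$, and put $T_t=I-\gamma|\phi\rangle\langle w|$. Direct multiplication gives
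\begin{equation}\label{split}
\rho=T_t\rho T_t^*+t\pr\phi,\qquad \Tr T_t\rho=1-\tfrac t2\|\phi\|^2+O(t^2).
\end{equation}

Finally, the sharp log-Sobolev inequality for the complete graph \cite[Theorem A.1]{DS}, in the form given in \cite[Section 2]{HS2}, reads
\begin{equation}\label{LS}
\ln d-H(q)\leq K_d\Bigl[1-\frac1d\Bigl(\sum_{i=1}^d\sqrt{q_i}\Bigr)^2\Bigr]
\end{equation}
for all distributions $q$ on $d\geq2$ points. The constant (\ref{Kd}) cannot be decreased. Taking a point mass for $q$ shows that $K_d\geq\frac d{d-1}\ln d>\max\{1,\ln d\}$.

\section{Main results}

\subsection{Criterion for the Lipschitz semicontinuity bound}

Clearly $C_\rho=0$ if $E_F(\rho)=0$, and $C_\rho=+\infty$ if $E_F(\rho)=+\infty$. All other states are covered by the following criterion.

\begin{proposition}\label{crit}
Let $\rho\in\St(\HH_{AB})$ be a state of arbitrary rank with $0<E_F(\rho)<+\infty$. The following properties are equivalent:
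\begin{enumerate}
\item[\rm(i)] $C_\rho<+\infty$;
\item[\rm(ii)] there is $\alpha\in(1,+\infty)$ such that $E_\alpha(\phi)\geq E_F(\rho)$ for all $\phi\in\HH^1_\rho$.
\end{enumerate}
They imply that $E_F(\rho)=\ln d$ for an integer $d\geq2$ and that
\begin{enumerate}
\item[\rm(iii)] $E(\phi)\geq E_F(\rho)$ for all $\phi\in\HH^1_\rho$, with equality only for flat vectors.
\end{enumerate}
Moreover, if $\kappa_\rho$ is the infimum of $\alpha/(\alpha-1)$ over all $\alpha$ as in {\rm(ii)}, then
\begin{equation}\label{two}
\max\{K_d,\kappa_\rho\}\leq C_\rho\leq\ln d+2\kappa_\rho .
\end{equation}
\end{proposition}

The two sides of (\ref{two}) differ by a factor of at most $3$. By (iii), the pure states treated in \cite{HS2} are the only entangled pure states with $C_\rho<+\infty$. Likewise, $C_\rho=+\infty$ whenever $E_F(\rho)>0$ and $\HH_\rho$ contains a product vector.

The minimal constant $K_d$ is attained when (ii) holds for all orders $\alpha$.

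\begin{corollary}\label{ferm}
Let $\rho$ be a mixture of $d$-flat pure states, $d\geq2$, and suppose that $\lambda_1(\phi)\leq1/d$ for all $\phi\in\HH^1_\rho$. Then $E_F(\rho)=\ln d$ and $C_\rho=K_d$.

In particular, this holds for every mixture of Slater determinants in $\Lambda^d\mathbb C^n\subset\HH_A\otimes\HH_B$, where $\HH_A=\mathbb C^n$, $\HH_B=\Lambda^{d-1}\mathbb C^n$ and $n\geq d$.
\end{corollary}

For pure $\rho$ this is the bound of \cite{HS2}. That Slater determinants minimize the EoF among fermionic states of two particles is shown in \cite{CLR}.\medskip

\emph{Proof of Proposition \ref{crit}.} We use Lemmas \ref{red} and \ref{cl} below. Put $s=E_F(\rho)$.

Property (ii) implies (iii), because $E\geq E_\alpha$ with equality only for flat vectors. Under (iii), an optimal measure for $\rho$ is concentrated on flat vectors with $E=s$. Hence $s=\ln d$ for an integer $d\geq2$, and $\HH_\rho$ contains a $d$-flat vector.

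Assume (i). Let $\phi=\sum_i\sqrt{p_i}\,e_i\otimes f_i$ be the Schmidt decomposition of a vector in $\HH^1_\rho$. Let $q$ be any distribution on the support of $p$, and put $\psi=\sum_i\sqrt{q_i}\,e_i\otimes f_i$. Then $\|P_\rho^\perp\psi\|^2\leq1-|\langle\phi|\psi\rangle|^2=1-F(p,q)$, so Lemma \ref{red} gives
\begin{equation}\label{test}
H(q)\geq s-C_\rho(1-F(p,q)).
\end{equation}
By Lemma \ref{cl}A, (ii) holds for every $\alpha>1$ with $\alpha/(\alpha-1)\geq C_\rho$. By the previous paragraph we may now take $\phi$ to be $d$-flat. Comparing (\ref{test}) with the sharp inequality (\ref{LS}), we get $C_\rho\geq K_d>1$. So the order $\alpha=C_\rho/(C_\rho-1)$ is admissible, and $\kappa_\rho\leq C_\rho$.

Assume (ii) and put $\kappa=\alpha/(\alpha-1)$. Lemma \ref{cl}B and (\ref{F3}) show that
\[
E(\psi)\geq s-(s+2\kappa)\|P_\rho^\perp\psi\|^2\qquad\forall\psi\in\HH^1_{AB}.
\]
Hence $C_\rho\leq s+2\kappa$ by Lemma \ref{red}. $\Box$\medskip

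\emph{Proof of Corollary \ref{ferm}.} We have $E\geq-\ln\lambda_1\geq\ln d$ on $\HH_\rho^1$, so $E_F(\rho)=\ln d$. Lemma \ref{cl}C, (\ref{F3}) and Lemma \ref{red} give $C_\rho\leq K_d$, and (\ref{two}) gives the reverse inequality. Slater determinants are $d$-flat, and the bound $\lambda_1\leq1/d$ on $\Lambda^d\mathbb C^n$ is the Pauli principle. $\Box$\medskip

The first lemma shows that $C_\rho$ depends on $\rho$ only through $\HH_\rho$ and $E_F(\rho)$.

\begin{lemma}\label{red}
Let $s=E_F(\rho)<+\infty$ and $0\leq C<+\infty$. Inequality (\ref{lip}) is equivalent to each of the following:
\begin{enumerate}
\item[\rm(a)] $s-E(\psi)\leq C\|P_\rho^\perp\psi\|^2$ for all $\psi\in\HH^1_{AB}$;
\item[\rm(b)] $s-E_F(\sigma)\leq C\Tr P_\rho^\perp\sigma$ for all $\sigma\in\St(\HH_{AB})$.
\end{enumerate}
\end{lemma}

\emph{Proof.} Integrating (a) gives (b), and (b) gives (\ref{lip}) by (\ref{F1}).

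Assume (\ref{lip}) and let $E(\psi)<+\infty$. For $\sigma_t=(1-t)\rho+t\pr\psi$, convexity gives $s-E_F(\sigma_t)\geq t(s-E(\psi))$. Let $\phi$ be any vector in the range of $\rho$, and write $\rho=\sum_k\pr{u_k}$. Using (\ref{split}), apply (\ref{F2}) with $T_tu_k$ paired with $\sqrt{1-t}\,u_k$ and $\sqrt t\,\phi$ paired with $\sqrt t\,\psi$:
\[
\sqrt{F(\rho,\sigma_t)}\geq\sqrt{1-t}\,|\Tr T_t\rho|+t|\langle\phi|\psi\rangle|
\geq1-\tfrac t2\|\psi-\phi\|^2+O(t^2).
\]
Substituting this in (\ref{lip}) and letting $t\to0$, we obtain $s-E(\psi)\leq C\|\psi-\phi\|^2$. Since the range of $\rho$ is dense in $\HH_\rho$, (a) follows. $\Box$\medskip

The second lemma is classical. Part A rests on the known variational formula for the R\'enyi entropy (see \cite{Shay}). The averaging of the tail in part C is the device used for the $k$-support norm in \cite{AFS}.

\begin{lemma}\label{cl}
Let $p$ be a probability distribution on $\mathbb N$, $s\geq0$, $\alpha\in(1,+\infty)$ and $\kappa=\alpha/(\alpha-1)$.

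{\rm A)} If $H(q)\geq s-\kappa(1-F(p,q))$ for all distributions $q$ on the support of $p$, then $H_\alpha(p)\geq s$.

{\rm B)} If $H_\alpha(p)\geq s$, then $H(q)\geq s-(s+2\kappa)(1-F(p,q))$ for all distributions $q$.

{\rm C)} If $\max_ip_i\leq1/d$ for an integer $d\geq2$, then $H(q)\geq\ln d-K_d(1-F(p,q))$ for all non-increasing distributions $q$.
\end{lemma}

\emph{Proof.} A) Take $q_i=p_i^\alpha/\sum_jp_j^\alpha$. Then $H(q)$ and $D=\sum_iq_i\ln(q_i/p_i)$ are finite, and $H_\alpha(p)=H(q)+\kappa D$. By Jensen's inequality, $D\geq-\ln F(p,q)\geq1-F(p,q)$.\smallskip

B) For all real $t$,
\begin{equation}\label{exp}
t(e^t-1)\leq(2+\max\{t,0\})(e^t-1-t).
\end{equation}
Indeed, for $t\geq0$ the right side minus the left side is $2(e^t-1-t-t^2/2)$. For $t\leq0$ it is $(2-t)e^t-2-t$, a non-increasing function that vanishes at $0$.

Put $\theta=(2+s/\kappa)^{-1}$. By (\ref{exp}),
\begin{equation}\label{exp2}
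(1-\theta t)(1-\theta+\theta e^t)\geq1\qquad\text{for all }t\leq s/\kappa.
\end{equation}
Assume $H(q)<+\infty$ and put $w_i=1-\theta+\theta(e^sq_i)^{1/\kappa}>0$. H\"older's inequality gives
\[
\sum_ip_iq_i^{1/\kappa}\leq\Bigl(\sum_ip_i^\alpha\Bigr)^{1/\alpha}=e^{-H_\alpha(p)/\kappa}\leq e^{-s/\kappa},
\]
so $\sum_ip_iw_i\leq1$. The Cauchy--Schwarz inequality and (\ref{exp2}) with $t=(s+\ln q_i)/\kappa$ now yield
\[
F(p,q)\leq\sum_i\frac{q_i}{w_i}\leq\sum_{i:\,q_i>0}q_i\Bigl(1-\frac\theta\kappa(s+\ln q_i)\Bigr)=1-\frac{s-H(q)}{s+2\kappa}.
\]

C) For $0\leq m\leq d-1$ put $\tau_m=\frac1{d-m}\sum_{i>m}q_i$. Take the least $m$ with $q_{m+1}\leq\tau_m$; this inequality holds for $m=d-1$. Write $\tau=\tau_m$. By minimality, $q_i\geq\tau$ for $i\leq m$.

Let $\tilde q=(q_1,\dots,q_m,\tau,\dots,\tau)$, a distribution on $d$ points. Since $q_i\leq\tau$ for $i>m$, we have $H(q)\geq H(\tilde q)$. By (\ref{LS}) it remains to show that
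\begin{equation}\label{fill}
\sum_i\sqrt{p_iq_i}\leq\sum_{i\leq m}\sqrt{q_i/d}+(d-m)\sqrt{\tau/d}.
\end{equation}
This is clear if $\tau=0$. Otherwise put $a=\sqrt{d\tau}$. For $i\leq m$, concavity of the square root and $p_i\leq1/d$ give
\[
\sqrt{p_iq_i}\leq\sqrt{q_i/d}+\tfrac12\sqrt{dq_i}\,(p_i-1/d)\leq\sqrt{q_i/d}+\tfrac a2(p_i-1/d).
\]
For $i>m$ we have $\sqrt{p_iq_i}\leq\frac a2p_i+\frac1{2a}q_i$. The sum of these inequalities is (\ref{fill}). $\Box$

\subsection{Simplified criterion for finite-rank states}

\begin{proposition}\label{fin}
If $\rho$ has finite rank and $0<E_F(\rho)<+\infty$, then properties {\rm(i)}, {\rm(ii)} and {\rm(iii)} in Proposition \ref{crit} are equivalent.
\end{proposition}

No nondegeneracy of the minima in (iii) is assumed. The reason is that the entropy inequality in (iii) differs from the estimate needed for (ii) only by a logarithm, and a semialgebraic function cannot have a logarithm in its asymptotics.\medskip

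\emph{Proof.} We must show that (iii) implies (ii). As noted above, (iii) gives $E_F(\rho)=\ln d$, and an optimal measure is concentrated on $d$-flat vectors. Finitely many of them span $\HH_\rho$. So we may assume that $\HH_A$ and $\HH_B$ have dimensions at most $n<+\infty$.

For $\phi\in\HH^1_\rho$ with $p=\lambda(\phi)$ put
\[
u(\phi)=\sum_{i>d}p_i,\qquad v(\phi)=\frac1d\sum_{i\leq d}(dp_i-1)^2 .
\]
Since $x\ln x\geq x-1+(x-1)^2/(2d)$ on $[0,d]$, property (iii) gives
\[
0\geq\ln d-E(\phi)=\sum_ip_i\ln(dp_i)\geq-u+\frac v{2d}+u\ln\frac un .
\]
Thus $v\leq2d\,u\ln(en/u)$, and the right side increases with $u\in[0,1]$. Consequently
\begin{equation}\label{G}
G(\tau):=\max\{v(\phi):\phi\in\HH^1_\rho,\ u(\phi)\leq\tau\}\leq2d\,\tau\ln(en/\tau),\qquad\tau\in[0,1].
\end{equation}

The functions $u$ and $v$ are continuous and semialgebraic, so $G$ is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one variable either vanishes on some interval $(0,\tau_0)$ or is asymptotic to $c\tau^a$ as $\tau\to0^+$, with $c\neq0$ and $a\in\mathbb Q$ (see \cite{BCR,DM}). In the second case (\ref{G}) forces $a\geq1$. Since $G$ is bounded and $G(0)=0$, in both cases there is $M\geq1$ such that
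\[
v\leq Mu\quad\text{on }\HH^1_\rho .
\]

Let $0<\delta\leq1/(2M)$ and $u_0=e^{-2M}/d$, and suppose that $u(\phi)\leq u_0$. We use the inequality $x^\delta\leq1+\delta(x-1)$ and the identity $\sum_{i\leq d}p_i(dp_i-1)=v-u$ to get
\[
\sum_ip_i(dp_i)^\delta\leq1-u+\delta v+u(du)^\delta\leq1+u\bigl(M\delta-1+e^{-2M\delta}\bigr)\leq1 .
\]
The last step holds because $1-e^{-x}\geq x/2$ on $[0,1]$. This means that $E_{1+\delta}(\phi)\geq\ln d$.

The compact set $\{\phi\in\HH^1_\rho:u(\phi)\geq u_0\}$ contains no $d$-flat vectors, so $E>\ln d$ on it by (iii). By Dini's theorem, $E_{1+\delta}\to E$ uniformly there as $\delta\to0$. Hence (ii) holds with $\alpha=1+\delta$ for small $\delta$. $\Box$

\subsection{Decrease of the EoF when the Lipschitz bound fails}

\begin{proposition}\label{gap}
Let $\rho\in\St(\HH_{AB})$ and $E_F(\rho)<+\infty$.

{\rm A)} Either $\omega_\rho(\eps)\geq c\sqrt\eps$ for some $c>0$ and all $\eps\in(0,1)$, or $E_F(\rho)=\ln d$ for an integer $d$ and every optimal measure for $\rho$ is concentrated on $d$-flat vectors.

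{\rm B)} If $\rho$ has finite rank and $C_\rho=+\infty$, then there is $c>0$ such that, for all small $\eps>0$,
\begin{equation}\label{rate}
\omega_\rho(\eps)\geq c\left(\frac{\eps^2}{\ln(1/\eps)}\right)^{1/3}.
\end{equation}
\end{proposition}

In particular, at a finite-rank state a bound $\omega_\rho(\eps)=O(\eps^\theta)$ with any $\theta>2/3$ already implies (\ref{lip}).\medskip

\emph{Proof.} Put $s=E_F(\rho)$ and let $\mu$ be an optimal measure for $\rho$.

A) Draw $\psi$ according to $\mu$, and then draw an index $i$ with probability $\lambda_i(\psi)$. The random variable $L=-\ln\lambda_i(\psi)$ has mean $s$. If $L=s$ almost surely, then $d=e^s$ is an integer and $\mu$ is concentrated on $d$-flat vectors.

Otherwise put $b=b(\psi,i)=\mathbf 1_{\{L>s\}}-\mathbb P(L>s)$. Then
\[
|b|\leq1,\qquad\mathbb E\,b=0,\qquad c:=\mathbb E[bL]=\mathbb E\max\{L-s,0\}>0 .
\]
For $\delta\in(0,1)$ and $\psi=\sum_i\sqrt{\lambda_i(\psi)}\,e_i\otimes f_i$ put
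\[
\psi_\delta=\sum_i\sqrt{(1-\delta b(\psi,i))\lambda_i(\psi)}\;e_i\otimes f_i .
\]
This vector depends measurably on $\psi$, since it is obtained by applying to $\psi$ a bounded Borel function of its marginal. The operator $\sigma=\int\pr{\psi_\delta}\,\mu(d\psi)$ is a state, because $\mathbb E\,b=0$.

The inequality $H(q)\leq-\sum_iq_i\ln p_i$ gives
\[
E_F(\sigma)\leq\int\|\psi_\delta\|^2E(\psi_\delta/\|\psi_\delta\|)\,\mu(d\psi)\leq\mathbb E[(1-\delta b)L]=s-c\delta .
\]
By (\ref{F2}) and the inequality $\sqrt{1-x}\geq1-x/2-x^2/2$ for $x\leq1$,
\[
\sqrt{F(\rho,\sigma)}\geq\mathbb E\sqrt{1-\delta b}\geq1-\delta^2/2 .
\]
So $1-F(\rho,\sigma)\leq\delta^2$ and $\omega_\rho(\delta^2)\geq c\delta$.\smallskip

B) By part A we may assume that $s=\ln d$ and that $\mu$ is concentrated on $d$-flat vectors. Here $d\geq2$, since $C_\rho\neq0$. Finitely many $d$-flat vectors span $\HH_\rho$, so all vectors in $\HH_\rho$ have Schmidt rank at most some $n<+\infty$.

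By Proposition \ref{fin}, property (iii) fails. So there is $\phi\in\HH^1_\rho$ such that either $E(\phi)<s$, or $E(\phi)=s$ and $\phi$ is not flat. In both cases there are $c_1>0$ and unit vectors $\phi_\delta$, $\delta\in(0,1)$, with
\[
|\langle\phi|\phi_\delta\rangle|\geq1-\delta^2/2,\qquad E(\phi_\delta)\leq s-c_1\delta .
\]
In the first case take $\phi_\delta=\phi$. In the second, apply the construction of part A to the state $\pr\phi$.

As $\rho$ has finite rank, $\phi$ lies in its range. With $T_t$ as in (\ref{split}), consider the state
\[
\sigma=T_t\rho T_t^*+t\pr{\phi_\delta}.
\]
By (\ref{F2}), $\sqrt{F(\rho,\sigma)}\geq1-t+t(1-\delta^2/2)$, and hence $1-F(\rho,\sigma)\leq t\delta^2$.

Let $\psi\in\HH^1_\rho$ be $d$-flat. The vector $\psi'=T_t\psi/\|T_t\psi\|$ lies in $\HH^1_\rho$, and $\|\psi'-\psi\|=O(t)$ uniformly in $\psi$. By (\ref{F1}) and the Cauchy--Schwarz inequality,
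\[
u:=\sum_{i>d}\lambda_i(\psi')\leq1-|\langle\psi|\psi'\rangle|^2=O(t^2).
\]
Hence, for some $c_2>0$ and all small $t$,
\[
E(\psi')\leq\ln d+h(u)+u\ln n\leq s+c_2t^2\ln(1/t).
\]
Since $T_t\rho T_t^*=\int\pr{T_t\psi}\,\mu(d\psi)$ has trace $1-t$, it follows that
\[
s-E_F(\sigma)\geq c_1t\delta-c_2t^2\ln(1/t).
\]
Choose $\delta=(2c_2/c_1)\,t\ln(1/t)$ and put $c_3=(2c_2/c_1)^2$. Then
\[
\omega_\rho\bigl(c_3t^3\ln^2(1/t)\bigr)\geq c_2t^2\ln(1/t).
\]
For small $\eps$ the equation $c_3t^3\ln^2(1/t)=\eps$ has a solution $t$ of order $\eps^{1/3}\ln^{-2/3}(1/\eps)$. This gives (\ref{rate}). $\Box$

\subsection{Sharpness of Proposition \ref{gap}B}

\begin{proposition}\label{sharp}
There are a rank-two state $\rho$ on $\mathbb C^{19}\otimes\mathbb C^{19}$ with $E_F(\rho)=\ln12$ and constants $c,c'>0$ such that, for all small $\eps>0$,
\[
c\left(\frac{\eps^2}{\ln(1/\eps)}\right)^{1/3}\leq\omega_\rho(\eps)\leq c'\left(\frac{\eps^2}{\ln(1/\eps)}\right)^{1/3}.
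\]
\end{proposition}

We construct a two-dimensional subspace in which $E$ has flat minimizers at the two poles of the Bloch sphere. It also has non-flat minimizers, all on a single meridian. A decomposition of a state near the centre of the Bloch ball can use the non-flat minimizers only by moving other vectors away from the poles, which costs entropy.\medskip

\emph{Proof.} \emph{Step 1: a family of subspaces.} Identify vectors in $\mathbb C^{19}\otimes\mathbb C^{19}$ with $19\times19$ matrices. Let $(z_1,\dots,z_5)=(1,-1,1,e^{2\pi i/3},e^{-2\pi i/3})$. For $g\in[0,1]$ and $(a,b)\in\mathbb C^2$ put
\[
\phi_g(a,b)=\frac1{\sqrt{12}}\left[\operatorname{diag}(a-z_1b,\dots,a-z_5b)\oplus
\begin{pmatrix}a&\sqrt{1-g^2}\,b\\0&gb\end{pmatrix}^{\oplus7}\right].
\]
Since $\sum_jz_j=0$, the map $\phi_g$ is a linear isometry. The vectors $\phi_g(1,0)$ and $\phi_g(0,1)$ are $12$-flat. Let $\rho_g$ be their equal mixture, and put $s=\ln12$.

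For a unit vector $(a,b)$ write $2\bar ab=re^{i\vartheta}$ with $r\in[0,1]$. The Schmidt numbers of $\phi_g(a,b)$, multiplied by $12$, are
\begin{equation}\label{spec}
x_j=1-r\operatorname{Re}(z_je^{i\vartheta})\quad(j=1,\dots,5),\qquad y\ \text{ and }\ 1-y\quad(\text{seven times each}),
\end{equation}
where $y\leq1/2$ and $y(1-y)=g^2r^2/4$. Therefore
\[
\Delta_g(r,\vartheta):=E(\phi_g(a,b))-s=\frac{7h(y)-J(r,\vartheta)}{12},\qquad J(r,\vartheta)=\sum_{j=1}^5x_j\ln x_j .
\]
We have $\sum_j(x_j-1)=0$ and $x\ln x\leq(x-1)+(x-1)^2$. Also $y\geq g^2r^2/4$. Hence, for $gr>0$,
\begin{equation}\label{elem}
J\leq r^2\bigl(2\cos^2\vartheta+\tfrac32\bigr)\leq\tfrac72r^2,\qquad
h(y)>\frac{g^2r^2}2,\qquad h(y)\geq\frac{g^2r^2}4\ln\frac4{g^2r^2},
\end{equation}
where the middle inequality is $h(y)>2y(1-y)$.

Next we claim that, for $r>0$,
\begin{equation}\label{mer}
J(r,0)>0\qquad\text{and}\qquad J(r,\vartheta)<J(r,0)\quad\text{if }\vartheta\notin2\pi\mathbb Z .
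\end{equation}
Indeed, $(1-x)\ln(1-x)=-x+\sum_{m\geq2}\frac{x^m}{m(m-1)}$ for $|x|\leq1$. With $N_k=\sum_jz_j^k$ this gives
\[
J(r,\vartheta)=\sum_{m\geq2}\frac{(r/2)^m}{m(m-1)}\sum_{l=0}^m\binom ml N_{m-2l}\cos\bigl((m-2l)\vartheta\bigr).
\]
The $z_j$ are the square roots of unity together with the cube roots of unity. So all $N_k$ are nonnegative, $N_2=2$ and $N_3=3$. Thus $J(r,\cdot)$ is a cosine series with nonnegative coefficients, and those of $\cos2\vartheta$ and $\cos3\vartheta$ are positive. This proves (\ref{mer}).\smallskip

\emph{Step 2: the critical parameter.} The function $\Delta_g(r,\vartheta)$ is continuous, and it is strictly increasing in $g$ when $r>0$. By (\ref{elem}), $\Delta_1>0$ for $r>0$. By (\ref{mer}), $\Delta_0$ takes negative values. Let $g_*>0$ be the least $g$ such that $\Delta_g\geq0$ everywhere. By (\ref{elem}) there are $r_0,c_1>0$ such that
\begin{equation}\label{pole}
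\Delta_g(r,\vartheta)\geq c_1r^2\ln(e/r)\qquad\text{for }r\leq r_0,\ g\geq g_*/2 .
\end{equation}

For each $g\in[g_*/2,g_*)$ the function $\Delta_g$ is negative at some point, where necessarily $r>r_0$. Letting $g\to g_*$, we find a zero of $\Delta_{g_*}$ with $r\geq r_0$. In particular $g_*<1$. By (\ref{mer}), every zero of $\Delta_{g_*}$ with $r>0$ has $\vartheta\in2\pi\mathbb Z$. The corresponding vector is not flat, since the list (\ref{spec}) then contains both $1+r$ and $1+r/2$.

Put $\rho=\rho_{g_*}$ and $\Delta=\Delta_{g_*}$. Then $E_F(\rho)=s$ and property (iii) fails. So $C_\rho=+\infty$, and Proposition \ref{gap}B gives the lower bound on $\omega_\rho$. Moreover, by (\ref{pole}) and compactness there is $c_2>0$ such that
\begin{equation}\label{side}
\Delta(r,\vartheta)\geq c_2r^2\ln(e/r)\qquad\text{whenever }\cos\vartheta\leq1/2 .
\end{equation}

\emph{Step 3: vectors outside the support.} Let $\psi\in\HH^1_{AB}$ and $\nu=\|P_\rho^\perp\psi\|^2$. Write $P_\rho\psi=\sqrt{1-\nu}\,\phi$, where $\phi\in\HH^1_\rho$ has parameters $(r,\vartheta)$. Put $p=\lambda(\phi)$ and $q=\lambda(\psi)$. By (\ref{F3}),
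\[
\sum_i(\sqrt{q_i}-\sqrt{p_i})^2=2-2\sqrt{F(p,q)}\leq2\nu .
\]

The function $f(x)=-x^2\ln(12x^2)$ is continuously differentiable on $[0,1]$, with $f'(x)=-2x\ln(12x^2)-2x$, and $f''\geq-2(s+3)$ on $(0,1]$. Expand $f(\sqrt{q_i})$ at $\sqrt{p_i}$ and sum over $i$. Since $\sum_i\sqrt{p_i}(\sqrt{q_i}-\sqrt{p_i})\leq0$, the Cauchy--Schwarz inequality gives
\[
E(\psi)\geq E(\phi)-2\sqrt{2\nu W}-2(s+3)\nu,\qquad W=\sum_ip_i\ln^2(12p_i).
\]
Each number in (\ref{spec}) is either within $r$ of $1$ or at most $r^2$. We have $x\ln^2x\leq(x-1)^2$ for $x\geq0$, and $x\ln^2x=O(\sqrt x)$ on $[0,1]$. Hence $W\leq c_3r$ for an absolute constant $c_3$. For every $\xi\in(0,1)$ it follows that
\[
2\sqrt{2\nu W}\leq\xi r/2+4c_3\nu/\xi .
\]

Let $X=|\phi'\rangle\langle\phi''|+|\phi''\rangle\langle\phi'|$, where $\phi'=\phi_{g_*}(1,0)$ and $\phi''=\phi_{g_*}(0,1)$. Then $\|X\|=1$, $\Tr X\rho=0$ and
\[
\langle\psi|X|\psi\rangle=(1-\nu)r\cos\vartheta\geq r\cos\vartheta-\nu .
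\]
Combining these estimates, we obtain, with an absolute constant $c_4$,
\begin{equation}\label{wit}
E(\psi)-s+\xi\langle\psi|X|\psi\rangle+\frac{c_4}\xi\|P_\rho^\perp\psi\|^2\geq\Delta(r,\vartheta)+\xi r\bigl(\cos\vartheta-\tfrac12\bigr).
\end{equation}

The right side of (\ref{wit}) is nonnegative if $\cos\vartheta\geq1/2$. Otherwise it is at least $c_2r^2\ln(e/r)-\frac32\xi r$ by (\ref{side}). This expression can be negative only if $r<3\xi/(2c_2)$. For small $\xi$ we then have $\ln(e/r)\geq\frac12\ln(1/\xi)$. Minimizing the resulting quadratic in $r$ shows that, for small $\xi$, the right side of (\ref{wit}) is always at least $-9\xi^2/(8c_2\ln(1/\xi))$.\smallskip

\emph{Step 4: the upper bound.} Let $1-F(\rho,\sigma)\leq\eps$. Then $\Tr P_\rho^\perp\sigma\leq\eps$ by (\ref{F1}), and $\Tr X\sigma\leq\|\rho-\sigma\|_1\leq2\sqrt\eps$ by the Fuchs--van de Graaf inequality. Integrating (\ref{wit}) over an optimal measure for $\sigma$ gives
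\[
s-E_F(\sigma)\leq2\xi\sqrt\eps+\frac{c_4\eps}\xi+\frac{9\xi^2}{8c_2\ln(1/\xi)} .
\]
Take $\xi=(\eps\ln(1/\eps))^{1/3}$. The last two terms are then of order $\eps^{2/3}\ln^{-1/3}(1/\eps)$, and the first is of smaller order. $\Box$

\begin{remark}\label{unb}
The quantity $\kappa_\rho$ cannot be dropped from (\ref{two}). For $g\in(g_*,1]$ the state $\rho_g$ satisfies (iii) with $E_F(\rho_g)=\ln12$, so $C_{\rho_g}<+\infty$ by Proposition \ref{fin}. But $C_{\rho_g}\to+\infty$ as $g\to g_*$, since otherwise property (a) in Lemma \ref{red} would pass to the limit. Thus the finite values of $C_\rho$ are unbounded even when $d$, the rank and the dimensions are fixed.
\end{remark}

\begin{remark}
Propositions \ref{fin} and \ref{gap}B both fail for states of infinite rank. Let $g_k\downarrow g_*$, and place the states $\rho_{g_k}$ on subspaces that are mutually orthogonal both in $\HH_A$ and in $\HH_B$. Put $\rho=\sum_kw_k\rho_{g_k}$, where $w_k>0$ and $\sum_kw_k=1$. A unit vector $\sum_k\sqrt{\pi_k}\,\phi_k$ with $\phi_k\in\HH^1_{\rho_{g_k}}$ has entropy $H(\pi)+\sum_k\pi_kE(\phi_k)$. So $E_F(\rho)=\ln12$ and (iii) holds. Yet $C_\rho\geq\sup_kC_{\rho_{g_k}}=+\infty$ by Lemma \ref{red} and Remark \ref{unb}.

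The normalized sum of the first $N$ terms has a finite constant $C^{(N)}$ by Proposition \ref{fin}, and by Lemma \ref{red} this constant does not depend on the weights. Let $Q_N$ be the projector onto the kernel of that sum, and put $W_N=\Tr Q_N\rho$. If $1-F(\rho,\sigma)\leq\eps$, the triangle inequality for purifications gives $\Tr Q_N\sigma\leq(\sqrt{W_N}+\sqrt{2\eps})^2$. Hence, by property (b) in Lemma \ref{red},
\[
\omega_\rho(\eps)\leq C^{(N)}(2W_N+4\eps).
\]
Choose the weights so that $W_{N-1}\leq e^{-C^{(N)}}$ for all $N\geq2$. Given $\eps<W_1$, take $N$ with $W_N\leq\eps<W_{N-1}$. Then $\omega_\rho(\eps)\leq6\eps\ln(1/\eps)$, so (\ref{rate}) fails.
\end{remark}

\textbf{Open question:} Which states satisfy (\ref{lip}) when the EoF is replaced by the entanglement cost? In particular, must the entanglement cost of such a state be the logarithm of an integer? Our proof of the corresponding fact for the EoF uses an optimal single-copy decomposition and does not apply to the regularized quantity.

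\end{document}
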